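# Perturbation Inference for Optimal Values: An Observable Bound on Non-regularity in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity bounds, including those behind the weight-robust treatment effect in synthetic control, are optimal values of estimated programs. The error of a plug-in optimal value is a sample mean plus a non-regular remainder. Existing perturbation methods rely on some draw cancelling this remainder, which we show can take exponentially many draws. We prove that the remainder can instead be measured. For every convex function of a mean vector, it is at most a constant times the largest Jensen gap among $M$ antithetic Gaussian perturbations, except with probability polynomially small in $M$ and the sample size. For i.i.d. data, the only assumption is a third-moment bound on one-dimensional projections, and nothing depends on the dimension. The sharp threshold for the constant is the reciprocal of the expected negative part of the perturbation weights. Optimal values at nonnegative reweightings alone, as in Efron's bootstrap, give no honest lower limit. The resulting interval is uniformly valid and agrees asymptotically with the Wald interval in regular problems. We extend it to convex–concave functionals and to synthetic control with any number of controls.

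## 1 Introduction

Many estimands in sensitivity analysis and partial identification are optimal values. A recent example is the weight-robust treatment effect (WRoTE) of Koo and Guo (2025). It is the point closest to zero in an interval whose endpoints solve linear programs over synthetic control (SC) weights. When the optimizer is non-unique or unstable, the plug-in estimator is not asymptotically normal, and Wald and bootstrap intervals can undercover.

Koo and Guo address this by solving $M$ perturbed programs and taking a union of intervals. They propose the method for optimization-defined bounds in general. Its justification is that one perturbation nearly recovers the population program. This leaves two difficulties.

- **Dimension:** Recovery is a random search over all estimated quantities. The theory therefore fixes their number and lets $M\to\infty$ before the sample size grows.
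- **Unknown regularity:** The analyst does not know whether the problem is regular. The union widens the interval even when the Wald interval would have been correct.

Both difficulties would disappear if the size of the non-regular error could be read from the data. We show that it can, using Gaussian perturbations with the sample covariance.

### 1.1 Our Results and Contributions

Let $\hat\theta$ be the mean of $n$ i.i.d. vectors with expectation $\theta$, and let $f$ be convex. For a subgradient $g$ of $f$ at $\theta$,
$$f(\hat\theta)-f(\theta)=g^{\mathsf T}(\hat\theta-\theta)+R(\hat\theta),\qquad R\ge0 .$$
The first term is a scalar sample mean. All non-regularity lies in $R(\hat\theta)$, which depends on the unknown $\theta$ and $g$. Draw centered Gaussian vectors $D_1,\dots,D_M$ with the estimated covariance of $\hat\theta$. Theorem 1 states that
$$R(\hat\theta)\le K\max_{m\le M}\Big\{\tfrac12f(\hat\theta+D_m)+\tfrac12f(\hat\theta-D_m)-f(\hat\theta)\Big\}$$
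with probability tending to one as $n,M\to\infty$ at arbitrary rates. The convergence is uniform over all dimensions and all convex $f$. It needs no Gaussian approximation of $\hat\theta$, no consistent covariance estimator and no Lipschitz constant. The estimator $f(\hat\theta)$ need not even be consistent.

Our contributions are as follows.

1. We prove this bound in finite samples. It yields a uniformly valid confidence interval (CI) with no first-order loss in regular problems, and an observable criterion for regularity (Theorems 1–3).
2. We find the sharp threshold for $K$. A perturbation reweights the observations, and the threshold is the reciprocal of the expected negative part of a weight. For the display above it is about $12.003$. Negative weights are necessary for every method that uses only optimal values of reweighted samples (Theorem 4).
3. We extend the method to convex–concave functionals and to the WRoTE (Theorem 5 and Corollary 1). We also prove that the union interval can need exponentially many perturbations in the number of controls (Proposition 1).

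### 1.2 Other Related Works

**Non-regular inference.** The recovery principle comes from Guo (2024) and Xie and Wang (2024). Dümbgen (1993) and Fang and Santos (2019) describe bootstrap failure under directional differentiability. The closest resampling result is the numerical delta method of Hong and Li (2018). It uses convexity to obtain uniform one-sided validity, under weak convergence and with a diverging perturbation scale. Cho and Russell (2024) and Budanova and Mbakop (2026) treat linear programs of fixed dimension. They allow an estimated constraint matrix, which our main theorem does not. Calibration from finitely many draws is in the spirit of Lam (2022).

**Sample splitting.** Evaluating a fitted solution on held-out data gives a dimension-free lower limit for a maximum (Mak, Morton and Wood, 1999; Luedtke and van der Laan, 2016). Related ideas appear in Kim and Ramdas (2024) and Takatsu and Kuchibhotla (2025). The percentile bootstrap gives an upper limit (Zhao, Small and Bhattacharya, 2019). Dimension-free coverage for convex functionals is thus already possible by splitting. Our new statement is a sharp bound on the remainder of the full-sample estimator, computed from optimal values alone.

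**Resampling in high dimension.** Distributional bootstrap theory restricts the dimension or geometry of the problem (Chernozhukov, Chetverikov and Kato, 2013; Spokoiny and Zhilova, 2015; Deng, 2020). Chernozhukov and Koike (2026) give an example in which the Gaussian multiplier bootstrap fails in proportional dimension. Symmetrization yields data-dependent error bounds under boundedness, symmetry or tail conditions (Koltchinskii, 2006; Arlot, Blanchard and Roquain, 2010; Wainwright, 2025). Our proof uses a step from classical symmetrization, namely discarding the observations with negative sign. We carry it out in probability and in self-normalized form.

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_q=\bar\Phi^{-1}(q)$. The symbols $\zeta,\zeta_0,\zeta_1,\dots$ denote independent standard normal variables. Further, $x_\pm=\max(\pm x,0)$, $\Delta^n$ is the probability simplex, $\mathbf 1_B$ is the indicator vector of $B$, and $\mathbb P^*$ is probability given the data.

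## 2 Optimal Values: Essential Assumptions and Challenges

### 2.1 Setup and Assumption

We observe i.i.d. vectors $X_1,\dots,X_n\in\mathbb R^p$ with mean $\theta$ and sample mean $\hat\theta$. For a convex $f:\mathbb R^p\to\mathbb R$, the target is $\tau=f(\theta)$ and the estimator is $\hat\tau=f(\hat\theta)$. This covers every finite-valued maximum of objectives that are affine in $\theta$, whether or not the decision set is convex. Fix any subgradient $g$ of $f$ at $\theta$ and define
$$R(x)=f(x)-f(\theta)-g^{\mathsf T}(x-\theta).$$
The function $R$ is convex and nonnegative, with $R(\theta)=0$.

**Assumption 1.** *The observations have finite third moments, and there is $\kappa\ge1$ such that for every $v\in\mathbb R^p$,*
$$\mathbb E|v^{\mathsf T}(X_1-\theta)|^3\le\kappa\,\{\operatorname{Var}(v^{\mathsf T}X_1)\}^{3/2}.$$

The assumption holds with $\kappa$ free of $p$ for log-concave laws and for independent coordinates with bounded kurtosis. It is preserved by linear maps, so it allows factor models and singular covariance matrices.

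### 2.2 Inference Challenge: Recovery Can Take Exponentially Many Draws

We recall the SC problem of Koo and Guo (2025). There are $N$ controls, $T_0$ pre-treatment periods and $T_1$ post-treatment periods. Let $\mu_Y$ and $\mu$ be the post-treatment means of the treated unit and the controls. Let $\Sigma$ be the pre-treatment second-moment matrix of the controls. Their cross-moment with the treated unit is $\gamma=\Sigma\beta^{(0)}$ for some $\beta^{(0)}\in\Delta^N$. For $\lambda\ge0$, set
$$\Omega(\lambda)=\{\beta\in\Delta^N:\|\gamma-\Sigma\beta\|_\infty\le\lambda\},\qquad [L,U]=\{\mu_Y-\mu^{\mathsf T}\beta:\beta\in\Omega(\lambda)\}.$$
The WRoTE $\tau^*$ is the point of $[L,U]$ closest to zero.

**Proposition 1.** *Fix $\lambda>0$, $N\ge5$ and $M\ge1$. Let ${\rm CI}^{\cup}$ be the 95% union interval of Koo and Guo, with sample covariance estimators and any slack $\rho_M\ge0$. There is a Gaussian design satisfying their Assumptions 1–3 for which*
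$$\limsup_{T_0,T_1\to\infty}\mathbb P(\tau^*\in{\rm CI}^{\cup})\le0.023+M(0.88)^N .$$

With $N=75$ and their default $M=500$, the bound is below $0.06$. This is consistent with their coverage theorem, in which $M\to\infty$ first.

## 3 Perturbation-based Inference

Fix a perturbation scale $s>0$, a constant $K>0$ and a level $\alpha\in(0,1)$.

**Step 1: Antithetic perturbation.** For $m=1,\dots,M$, draw $Z^{[m]}\sim\mathcal N(0,\mathbf I_n)$ independently and compute
$$D_m=\frac1n\sum_{i=1}^nZ_i^{[m]}(X_i-\hat\theta),\qquad \hat\tau_m^{\pm}=f(\hat\theta\pm sD_m).$$
Given the data, $D_m\sim\mathcal N(0,\hat V)$ with $\hat V=n^{-2}\sum_i(X_i-\hat\theta)(X_i-\hat\theta)^{\mathsf T}$. Each pair gives a Jensen gap and a slope:
$$J_m=\frac{\hat\tau_m^++\hat\tau_m^-}{2}-\hat\tau\ge0,\qquad S_m=\frac{\hat\tau_m^+-\hat\tau_m^-}{2s}.$$

**Step 2: Aggregation.** Put $\hat J=\max_mJ_m$ and $\hat S=\max_m|S_m|$. Let $t_M$ be the $1-\alpha$ quantile of $|\zeta_0|/\max_{1\le m\le M}|\zeta_m|$. We report
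$${\rm CI}_\alpha=\big[\hat\tau-K\hat J-H,\ \hat\tau+H\big],\qquad H=t_M\Big\{\hat S+\frac{(1+K)\hat J}{s}\Big\}.\tag{1}$$

The procedure uses $2M+1$ evaluations of $f$. If $f$ is affine, then $\hat J=0$ and (1) is a Wald interval with a simulated standard error.

The point $\hat\theta+sD_m$ equals $n^{-1}\sum_iw_iX_i$ with $w_i=1+s(Z_i^{[m]}-\bar Z^{[m]})$. The limiting expected negative part of a weight is
$$a(s)=\mathbb E(1+s\zeta)_-=s\varphi(1/s)-\bar\Phi(1/s).$$
For example, $a(1)=0.0833\ldots$, and $a(s)\sim s/\sqrt{2\pi}$ as $s\to\infty$.

## 4 Theoretical Justification

### 4.1 An Observable Bound on the Non-regular Error

Throughout, $\delta_k=C_0\kappa/\sqrt k$, where $C_0$ is the absolute constant in fact (F1) of Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds. For every $p$, every convex $f$ and every subgradient $g$ at $\theta$,*
$$\mathbb P\{R(\hat\theta)>K\hat J\}\le\varepsilon_{M,n}$$
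*in each of the following cases.*

*(i) For any $s>0$ and $K>1/a(s)$, one may take $\varepsilon_{M,n}=C(M^{-c}+\kappa/\sqrt n)$, where $C,c>0$ depend only on $s$ and $K$.*

*(ii) For $s\ge12$, $K=12/(s-6)$ and even $n\ge4$, one may take $\varepsilon_{M,n}=120/M^2+2\delta_{n/2}$.*

Part (i) reaches the sharp threshold, and part (ii) gives explicit constants. With $M=500$, the first term in (ii) is below $0.0005$ in every dimension.

The proof finds a sample split inside each perturbation. The observations with positive weight act as a training sample and determine a supporting hyperplane of $R$. Those with negative weight act as a test sample, and enter that hyperplane through a single Student statistic. This is why one-dimensional moments suffice. The positive weights alone have mass about $1+a(s)$, so the training sample magnifies the estimation error by this factor. By convexity it magnifies the remainder at least as much, and the increase appears in the Jensen gap.

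**Remark 1 (Confidence sets for optimizers).** Suppose $f(\theta)=\max_x\ell_x(\theta)$ with each $\ell_x$ affine, and let $x_0$ be a population maximizer. With $g=\nabla\ell_{x_0}$, we have $R(\hat\theta)=\hat\tau-\ell_{x_0}(\hat\theta)$. Hence $\{x:\ell_x(\hat\theta)\ge\hat\tau-K\hat J\}$ contains $x_0$ with probability at least $1-\varepsilon_{M,n}$. This is a likelihood-ratio-type confidence set that needs no uniqueness, curvature or complexity condition.

### 4.2 Coverage and Precision

**Theorem 2.** *In either case of Theorem 1, each of the two limits in (1) fails with probability at most $\alpha/2+\varepsilon_{M,n}+\delta_n$. In particular, for fixed $\kappa$, $s$ and $K>1/a(s)$,*
$$\liminf_{n,M\to\infty}\ \inf\ \mathbb P(\tau\in{\rm CI}_\alpha)\ge1-\alpha,$$
*where the infimum is over all $p$, all convex $f$ and all laws satisfying Assumption 1.*

To describe the length, define
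$$\sigma^2=\operatorname{Var}(g^{\mathsf T}\hat\theta),\qquad \bar R=\max_{m,\pm}R(\hat\theta\pm sD_m),\qquad \widehat{\rm SE}=\hat S/\sqrt{2\log M}.$$
We call a sequence of problems *regular* if $\bar R/\sigma\to0$ in probability, that is, if the perturbed estimators are asymptotically linear. This holds, for example, for a fixed problem with $\sigma>0$ and a Lipschitz gradient near $\theta$, when $M$ is at most polynomial in $n$.

**Theorem 3.** *Fix $\kappa$, $s$ and $K>1/a(s)$. Consider any sequence of problems satisfying Assumption 1, with $\sigma>0$ and $n,M\to\infty$.*

*(i) The endpoints of ${\rm CI}_\alpha$ are $\hat\tau\pm z_{\alpha/2}\sigma\{1+o_p(1)\}+O(\bar R)$. The implied constant depends only on $s$, $K$ and $\alpha$.*

*(ii) With probability tending to one, $\hat J\le\bar R\le2(1+K)\hat J$.*

*(iii) The sequence is regular if and only if $\hat J/\widehat{\rm SE}\to0$ in probability. In that case $(\hat\tau-\tau)/\widehat{\rm SE}\to\mathcal N(0,1)$ in distribution, and ${\rm CI}_\alpha$ has length $2z_{\alpha/2}\sigma\{1+o_p(1)\}$.*

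Uniform validity therefore costs nothing to first order in regular problems, although $s$ and $K$ stay fixed. Part (iii) gives a rigorous counterpart to the practice of comparing bootstrap bias with the standard error (Efron and Tibshirani, 1993).

### 4.3 Sharpness and the Need for Negative Weights

**Theorem 4.** *(i) Let $K<1/a(s)$, $M\to\infty$ and $\log M=o(n)$. There is a sequence of laws satisfying Assumption 1 with a fixed $\kappa$ such that, for $f(x)=\max_jx_j$,*
$$\mathbb P\{R(\hat\theta)\le K\hat J\}\to0\qquad\text{and}\qquad\mathbb P(\tau\in{\rm CI}_\alpha)\to0 .$$

*(ii) Fix $n$ and $\kappa\ge1$. Let $\underline\tau$ be a possibly randomized function of the values $\{f(\sum_iv_iX_i):v\in\Delta^n\}$ alone. Suppose $\mathbb P(\underline\tau\le\tau)\ge1-\alpha$ for all $p$, all convex $f$ and all laws satisfying Assumption 1 with constant $7\kappa$. Then $\mathbb P(\underline\tau=-\infty)\ge1-\alpha$ in every problem with constant $\kappa$.*

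Part (ii) covers all limits computed from bootstrap, subsampling or jackknife replicates of the optimal value, however many are used.

## 5 Extensions and Application to Synthetic Control

### 5.1 Convex–Concave Functionals

The maximum of a linear program is convex in its objective vector and concave in its right-hand side. On a compact decision set, replacing the estimated constraints by a convex penalty preserves these properties and keeps the value finite. We therefore consider $\tau=f(\theta,\vartheta)$, where the real-valued function $f$ is convex in $\theta$ and concave in $\vartheta$. The two means are estimated from independent i.i.d. samples.

Take $s=12$ and generate $D_m$ and $D'_m$ independently from the two samples as in Step 1. Put $D_0=0$ and $D_{-m}=-D_m$, and likewise for $D'$. For $|j|,|l|\le M$, define
$$f_{jl}=f(\hat\theta+sD_j,\hat\vartheta+sD_l'),\qquad S_j=\frac{f_{j0}-f_{-j,0}}{2s},\qquad S_l'=\frac{f_{0l}-f_{0,-l}}{2s}.$$
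With $\tilde J=\max_{j,l}|f_{jl}-f_{00}-sS_j-sS'_l|$, we report
$$f_{00}\pm\Big\{6\tilde J+t_M\Big(\max_{1\le m\le M}|S_m+S_m'|+\tilde J\Big)\Big\}.\tag{2}$$
Let $g$ and $h$ be a partial subgradient and a partial supergradient at $(\theta,\vartheta)$. Let $R_{jl}$ be the remainder of $f_{jl}$ after the corresponding linear expansion, and let $\sigma^2=\operatorname{Var}(g^{\mathsf T}\hat\theta+h^{\mathsf T}\hat\vartheta)$.

**Theorem 5.** *Suppose both samples have even size at least $n$ and satisfy Assumption 1 with a fixed $\kappa$. Let $M\to\infty$ with $M=o(\sqrt n)$. Uniformly over the dimensions, the laws and $f$, we have $\mathbb P(|R_{00}|\le6\tilde J)\to1$, and (2) has asymptotic coverage at least $1-\alpha$. If $\sigma>0$ and $\max_{j,l}|R_{jl}|=o_p(\sigma)$, its length is $2z_{\alpha/2}\sigma\{1+o_p(1)\}$.*

### 5.2 The WRoTE with Any Number of Controls

Return to Section 2.2 with $\theta=(\mu_Y,\mu)$ and $n=T_1$. Let $\hat\gamma$ and $\hat\Sigma$ be the pre-treatment sample moments. Let $\rho$ be a pre-treatment statistic such that
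$$\mathcal G=\Big\{\sup_{\beta\in\Delta^N}\|(\hat\gamma-\hat\Sigma\beta)-(\gamma-\Sigma\beta)\|_\infty\le\rho\Big\}$$
has probability at least $1-\alpha_0$. Assumption 1 of Koo and Guo supplies such a $\rho$. Define
$$\hat\Omega_\pm=\{\beta\in\Delta^N:\|\hat\gamma-\hat\Sigma\beta\|_\infty\le\lambda\pm\rho\}.$$

Let $U_\pm(\theta)$ and $L_\pm(\theta)$ be the maximum and minimum of $\mu_Y-\mu^{\mathsf T}\beta$ over $\hat\Omega_\pm$. The functions $U_\pm$ and $-L_\pm$ are convex, so (1) applies to each. Let $\underline U$ and $\underline L$ be the resulting lower limits for $U_-$ and $L_+$. Let $\overline U$ and $\overline L$ be the upper limits for $U_+$ and $L_-$. If $\hat\Omega_-$ is empty, set $\underline U=-\infty$ and $\overline L=\infty$. The confidence set is
$$\mathcal C=\big([\underline L,\overline L]\cap(0,\infty)\big)\cup\big([\underline U,\overline U]\cap(-\infty,0)\big)\cup\big([\underline L,\overline U]\cap\{0\}\big),$$
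with $\mathcal C=\mathbb R$ if $\hat\Omega_+$ is empty. It requires $4(2M+1)$ linear programs.

**Corollary 1.** *Suppose the post-treatment outcome vectors are i.i.d., satisfy Assumption 1 and are independent of the pre-treatment data. In either case of Theorem 1, for every $N$, $\Sigma$ and $\lambda\ge0$,*
$$\mathbb P(\tau^*\in\mathcal C)\ge1-\alpha-\alpha_0-2\varepsilon_{M,T_1}-2\delta_{T_1}.$$
*If $\lambda>0$, then on $\mathcal G\cap\{2\rho\le\lambda\}$ every point of $\mathcal C$ is within $4\|\mu\|_\infty\rho/\lambda+Cd$ of $\tau^*$. Here $d=\max_{m,\pm}\|\hat\theta\pm sD_m-\theta\|_\infty$, and $C$ depends only on $s$, $K$ and $\alpha$.*

For uniformly sub-Gaussian outcomes with $\log N=O(T_1)$, a union bound gives $d=O_p(\{\log(2NM)/T_1\}^{1/2})$. The length thus has the form obtained by Koo and Guo, up to logarithms, while $N$ may far exceed $T_1$ and $M$ need not grow with $N$.

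## 6 Conclusion and Discussion

For a convex functional, the Jensen gaps of Gaussian perturbations measure the non-regular error in any dimension, with a constant governed by the negative perturbation weights. No perturbation has to recover the population problem.

Three limitations remain.

- The interval can be very conservative at non-regular points. The threshold $1/a(s)$ is forced by problems of very high dimension, and smaller constants may suffice for restricted classes. We have not studied numerical performance.
- The proofs use independent observations. Serial dependence would require a blocked version of Lemma 1 below.
- Corollary 1 treats the estimated constraints by a uniform band, so it is not efficient for the pre-treatment error. Theorem 1 does not extend to general min–max values. For $f(x)=\min\{\Lambda|x|,1\}$, Gaussian data with $\theta=0$ and large $\Lambda$, all evaluations equal one with high probability although $f(\theta)=0$.

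# Appendix

Appendix A proves the main results. Appendix B proves the three lemmas they use.

## A Proofs of Theorems and Propositions

We use four published facts.

**(F1)** (Bentkus and Götze, 1996.) Let $Y_1,\dots,Y_k$, $k\ge2$, be i.i.d. and centered, with $\mathbb E|Y_1|^3\le\kappa(\mathbb EY_1^2)^{3/2}<\infty$. For an absolute constant $C_0$ and all $t\ge0$,
$$\mathbb P\Big\{\sum_iY_i>t\Big(\sum_i(Y_i-\bar Y)^2\Big)^{1/2}\Big\}\le\bar\Phi(t)+C_0\kappa/\sqrt k .$$
This form includes the degenerate cases. It is trivial if $Y_1=0$ almost surely. Otherwise Hölder's inequality shows that each sign of $Y_1$ has probability at least $1/(4\kappa^2)$. The sample variance then vanishes with probability at most $e^{-(k-1)/(4\kappa^2)}$, which is absorbed in the error term.

**(F2)** (Grünbaum's inequality; see Lovász and Vempala, 2007.) A linear function of a log-concave random vector is at least its mean with probability at least $1/e$.

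**(F3)** (Ehrhard, 1983.) Let $Z$ be standard Gaussian, let $A_0,A_1$ be convex sets of positive measure, and let $t\in(0,1)$. Then
$$\Phi^{-1}\big(\mathbb P\{Z\in(1-t)A_0+tA_1\}\big)\ge(1-t)\Phi^{-1}\big(\mathbb P\{Z\in A_0\}\big)+t\,\Phi^{-1}\big(\mathbb P\{Z\in A_1\}\big).$$

**(F4)** (Hoeffding, 1963, Theorem 4.) The expectation of a convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

Let $\Pi=\mathbf I_n-\mathbf 1\mathbf 1^{\mathsf T}/n$. For a convex $F:\mathbb R^p\to\mathbb R$, define the random convex function
$$\Psi(w)=F\Big(\theta+\frac1n\sum_{i=1}^nw_i(X_i-\theta)\Big),\qquad w\in\mathbb R^n.$$
Then $\Psi(0)=F(\theta)$, $\Psi(\mathbf 1)=F(\hat\theta)$ and $\Psi(\mathbf 1\pm s\Pi Z^{[m]})=F(\hat\theta\pm sD_m)$. Let $-\nu_k$ be the expected average of the $k$ smallest among $n$ independent standard normal variables.

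**Lemma 1 (A sample split inside a perturbation).** *Suppose Assumption 1 holds. Let $2\le k<n$ and $s^2=s_1^2+s_2^2$ with $s_1,s_2>0$. Suppose $b=s_1\nu_k-1>0$, and put $u=(n+kb)/(n-k)$. Write $sZ=s_1Z'+s_2Z''$, where $Z'$ and $Z''$ are standard Gaussian vectors independent of each other and of the data. Let $\mathcal B$ be the index set of the $k$ smallest coordinates of $Z'$.*

*For each $B$ of size $k$ there is a function $T_B\in[0,\infty]$ of the data such that $\mathbb P(T_B>t)\le\bar\Phi(t)+\delta_k$ for all $t\ge0$, and*
$$\mathbb P^*\big\{\Psi(\mathbf 1+s\Pi Z)\ge\Psi(u\mathbf 1_{B^c})\ \big|\ \mathcal B=B\big\}\ge e^{-1}\,\bar\Phi(bT_B/s_2).$$

**Lemma 2 (Magnification of the error).** *Suppose Assumption 1 holds, $n\ge4$ is even and $s\ge12$. Put $c_s=1+s/6$. For every convex $F$, with probability at least $1-120/M^2-2\delta_{n/2}$,*
$$\max_{m,\pm}F(\hat\theta\pm sD_m)\ge c_sF(\hat\theta)-(c_s-1)F(\theta).$$

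**Lemma 3 (From one sign to both).** *Let $Q:\mathbb R^n\to[0,\infty)$ be convex and let $Z$ be standard Gaussian. If $\mathbb P\{Q(Z)\ge1\}\ge\pi_0$ with $\pi_0\in(0,1/2]$, then for every $\eta\in(0,1)$,*
$$\mathbb P\Big\{\frac{Q(Z)+Q(-Z)}2\ge1-\eta\Big\}\ge\bar\Phi\Big(\frac{2z_{\pi_0}+1}{\eta}\Big).$$

### A.1 Proof of Proposition 1

Choose $\varrho\in(0,1)$ with $1-\varrho<\lambda$, and let the true weights be $\mathbf 1/N$ in both periods. Before treatment, the control vectors are i.i.d. $\mathcal N(0,(1-\varrho)\mathbf I+\varrho\mathbf 1\mathbf 1^{\mathsf T})$, and the treated unit has independent standard normal errors. After treatment, the control vectors are i.i.d. $\mathcal N(0,\mathbf I)$, the effect equals one, and the errors are independent $\mathcal N(0,1/4-1/N)$. The post-treatment outcome of the treated unit then has variance $1/4$, and $\tau^*=1$. The assumptions of Koo and Guo hold for this nondegenerate Gaussian design.

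For $\beta\in\Delta^N$ we have $\|\gamma-\Sigma\beta\|_\infty\le1-\varrho<\lambda$. So with probability tending to one, all $M$ perturbed uncertainty classes equal $\Delta^N$, and the $m$th candidate interval is centered at $\hat\mu_Y-\max_j\hat\mu_j^{[m]}$. Its critical value is at most $z_{0.02}<2.06$. Its half-length is therefore at most $1.03/\sqrt{T_1}$ with probability tending to one.

Their perturbation covariance for $\hat\mu$ is $\hat V_\mu+\|\hat V_\mu\|_{\max}\mathbf I$. Hence $\sqrt{T_1}\,\hat\mu^{[m]}\to\mathcal N(0,3\mathbf I)$ unconditionally. Coverage requires either $\sqrt{T_1}(\hat\mu_Y-1)>1$, or $\max_j\sqrt{T_1}\,\hat\mu_j^{[m]}\le2.03$ for some $m$. The limiting probability is at most
$$\bar\Phi(2)+M\,\Phi(2.03/\sqrt3)^N\le0.023+M(0.88)^N .$$
Their filtering step only removes intervals. ∎

### A.2 Proof of Theorem 1

Affine terms cancel in the Jensen gap, so
$$J_m=\tfrac12R(\hat\theta+sD_m)+\tfrac12R(\hat\theta-sD_m)-R(\hat\theta).\tag{3}$$
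We take $F=R$, so that $\Psi\ge0$ and $\Psi(0)=0$.

**Part (ii).** On the event of Lemma 2, some $m$ and some sign satisfy $R(\hat\theta\pm sD_m)\ge c_sR(\hat\theta)$. The value at the opposite sign is nonnegative. By (3), $J_m\ge(c_s/2-1)R(\hat\theta)=R(\hat\theta)/K$.

**Part (i).** By continuity, choose $s_1\in(0,s)$ with $a(s_1)>1/K$. Put $r=\bar\Phi(1/s_1)$ and $k=\lfloor rn\rfloor$, and use the notation of Lemma 1. The empirical normal quantile function converges in mean in $L^1(0,1)$, so $\nu_k\to\varphi(1/s_1)/r$. Hence $b\to a(s_1)/r$ and
$$c_n:=u(n-k)/n=1+kb/n\to1+a(s_1).$$
Fix $\eta\in(0,1)$ such that $(1-\eta)c_n\ge1+1/K$ for all large $n$. Below, all constants and the meaning of "large" depend only on $s$ and $K$. Smaller $n$ and $M$ are covered by enlarging $C$.

*Step 1: the training sample magnifies the remainder.* Condition on the data, and let $x$ be a subgradient of $\Psi$ at $c_n\mathbf 1$. Then
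$$\Psi(u\mathbf 1_{\mathcal B^c})-\Psi(c_n\mathbf 1)\ge-uY,\qquad Y=\sum_{i\in\mathcal B}(x_i-\bar x).$$
The set $\mathcal B$ is uniform among sets of size $k$. Thus $Y$ is centered, and
$$\mathbb E^*Y^2=\frac{k(n-k)}{n(n-1)}\|\Pi x\|_2^2,\qquad \mathbb E^*Y^4\le\Big(\frac kn+\frac{3k^2}{n^2}\Big)\|\Pi x\|_2^4,$$
where the second bound uses (F4). If $\Pi x\ne0$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P^*(Y\le0)\ge\frac{(\mathbb E^*|Y|)^2}{4\mathbb E^*Y^2}\ge\frac{(\mathbb E^*Y^2)^2}{4\mathbb E^*Y^4}\ge q$$
for a constant $q\in(0,1)$ and all large $n$. If $\Pi x=0$, the probability is one. Since $\Psi(c_n\mathbf 1)\ge c_n\Psi(\mathbf 1)$ by convexity,
$$\mathbb P^*\{\Psi(u\mathbf 1_{\mathcal B^c})\ge c_nR(\hat\theta)\}\ge q.\tag{4}$$

*Step 2: adding the test sample.* For $t\ge1$, define the data event $\mathcal E_t=\{\mathbb P^*(T_{\mathcal B}>t)\le q/2\}$. By Markov's inequality and Lemma 1,
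$$\mathbb P(\mathcal E_t^c)\le2\{\bar\Phi(t)+\delta_k\}/q.$$
On $\mathcal E_t$, a fraction at least $q/2$ of the sets $B$ satisfy both the inequality in (4) and $T_B\le t$. Lemma 1 then gives
$$\mathbb P^*\{\Psi(\mathbf 1+s\Pi Z)\ge c_nR(\hat\theta)\}\ge\pi_0:=\frac q{2e}\,\bar\Phi(bt/s_2).$$

*Step 3: the Jensen gap.* There is nothing to prove if $R(\hat\theta)=0$. Otherwise, on $\mathcal E_t$, apply Lemma 3 given the data to
$$Q(z)=\frac{\Psi(\mathbf 1+s\Pi z)}{c_nR(\hat\theta)}.$$
We have $z_{\pi_0}\le\{2\log(1/\pi_0)\}^{1/2}\le C_1t$. By (3) and the choice of $\eta$,
$$\mathbb P^*\{J_m\ge R(\hat\theta)/K\}\ge\bar\Phi\{(2C_1t+1)/\eta\}\ge e^{-C_2t^2}.$$
The gaps $J_1,\dots,J_M$ are independent given the data. Therefore
$$\mathbb P\{R(\hat\theta)>K\hat J\}\le\frac2q\{\bar\Phi(t)+\delta_k\}+\exp\big(-Me^{-C_2t^2}\big).$$
Take $t^2=\log M/(2C_2)$. Then $\bar\Phi(t)\le M^{-1/(4C_2)}$ and the last term equals $e^{-\sqrt M}$. Since $k\ge rn/2$ for large $n$, part (i) follows. ∎

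### A.3 Proofs of Theorems 2 and 3

Put $R_m^\pm=R(\hat\theta\pm sD_m)$, $G_m=g^{\mathsf T}D_m$ and $\bar G=\max_m|G_m|$. Then
$$S_m-G_m=\frac{R_m^+-R_m^-}{2s},\qquad \frac{R_m^++R_m^-}{2}=J_m+R(\hat\theta).$$
Since $R\ge0$, we always have
$$\hat J\le\bar R,\qquad|\hat S-\bar G|\le\bar R/(2s).\tag{5}$$
On the event $\mathcal E=\{R(\hat\theta)\le K\hat J\}$ we also have
$$\bar R\le2(1+K)\hat J.\tag{6}$$

**Theorem 2.** By (5) and (6), $H\ge t_M\bar G$ on $\mathcal E$. Recall that $\tau=\hat\tau-R(\hat\theta)-g^{\mathsf T}(\hat\theta-\theta)$. On $\mathcal E$, failure of the lower limit therefore implies $g^{\mathsf T}(\hat\theta-\theta)>t_M\bar G$. Failure of the upper limit implies $-g^{\mathsf T}(\hat\theta-\theta)>t_M\bar G$.

Let $\hat\sigma^2=g^{\mathsf T}\hat Vg$. We may write $G_m=\hat\sigma\zeta_m$ with the $\zeta_m$ independent of the data. Condition on the $\zeta_m$ and apply (F1) to $\pm g^{\mathsf T}(X_i-\theta)$. Each of the two events has probability at most
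$$\mathbb E\,\bar\Phi\big(t_M\max_m|\zeta_m|\big)+\delta_n=\alpha/2+\delta_n.$$
Adding $\mathbb P(\mathcal E^c)\le\varepsilon_{M,n}$ proves the theorem.

**Theorem 3.** Assumption 1 gives $\hat\sigma/\sigma\to1$ in probability and $g^{\mathsf T}(\hat\theta-\theta)/\sigma\to\mathcal N(0,1)$ in distribution. Also $\max_m|\zeta_m|/\sqrt{2\log M}\to1$ in probability, so $t_M\sqrt{2\log M}\to z_{\alpha/2}$. Hence
$$\bar G/\sqrt{2\log M}=\sigma\{1+o_p(1)\},\qquad t_M\bar G=z_{\alpha/2}\sigma\{1+o_p(1)\}.$$
Part (i) follows from (5) and $t_M\le t_1$. Part (ii) follows from (5), (6) and Theorem 1.

For part (iii), (5) gives $\widehat{\rm SE}=\sigma\{1+o_p(1)\}+O(\bar R)$. If $\bar R/\sigma\to0$, then $\widehat{\rm SE}/\sigma\to1$ and $\hat J/\widehat{\rm SE}\to0$. Conversely, if $\hat J/\widehat{\rm SE}\to0$, then $\bar R/\widehat{\rm SE}\to0$ by (ii). The same expansion gives $\widehat{\rm SE}/\sigma\to1$, so $\bar R/\sigma\to0$. All these limits are in probability. Finally, $R(\hat\theta)\le\bar R$ by convexity, which yields the normal limit. The length follows from (i). ∎

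### A.4 Proof of Theorem 4

**Part (i).** Choose $0<\eta<\min\{1/2,1-Ka(s)\}$, and let the coordinates of $X_i$ be independent Bernoulli($\eta$) variables. Their nonzero linear combinations have kurtosis at most $\max\{3,1/\eta\}$, so Assumption 1 holds with a fixed $\kappa$. Here $\tau=\eta$, and every subgradient $g$ lies in $\Delta^p$.

Take $p=p_n$ so large that, with probability tending to one, every vector of $\{0,1\}^n$ occurs as a column of the $n\times p$ data matrix. On this event, for all $w\in\mathbb R^n$,
$$f\Big(\frac1n\sum_iw_iX_i\Big)=\frac1n\sum_i(w_i)_+ .$$
In particular, $\hat\tau=1$ and $R(\hat\theta)=1-g^{\mathsf T}\hat\theta\to1-\eta$ in probability.

For $w=\mathbf 1\pm s\Pi Z$, the right side is an $(s/\sqrt n)$-Lipschitz function of $Z$ whose mean tends to $1+a(s)$. Gaussian concentration and $\log M=o(n)$ give $\hat J\to a(s)$ and $\hat S\to0$ in probability. Since $Ka(s)<1-\eta$, the first claim follows. Since $t_M\to0$, the lower limit in (1) tends to $1-Ka(s)>\tau$, which gives the second.

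**Part (ii).** Take any problem with constant $\kappa$. Append to each $X_i$ an independent vector $W_i$ of $q$ independent uniform signs. For $\Lambda>0$, define
$$\tilde f(x,y)=f(x)+\Lambda\big(\max_jy_j-1\big).$$
The law of $W_i$ satisfies Assumption 1 with constant $3^{3/4}$. By Minkowski's inequality, the enlarged law satisfies it with constant $2^{3/2}\max\{\kappa,3^{3/4}\}\le7\kappa$. The new target is $\tau-\Lambda$.

With probability $1-(1-2^{-n})^q$, some appended coordinate equals one for all $n$ observations. On this event, $\tilde f$ and $f$ agree at every reweighting $v\in\Delta^n$. Validity in the enlarged problem, with $q\to\infty$, gives $\mathbb P(\underline\tau\le\tau-\Lambda)\ge1-\alpha$ in the original problem. Let $\Lambda\to\infty$. ∎

### A.5 Proof of Theorem 5

Let $R(x,y)=f(x,y)-\tau-g^{\mathsf T}(x-\theta)-h^{\mathsf T}(y-\vartheta)$. Then $R(x,\vartheta)\ge0\ge R(\theta,y)$ for all $x$ and $y$. Put $A_j=s(S_j-g^{\mathsf T}D_j)$ and $A_l'=s(S'_l-h^{\mathsf T}D_l')$. These are odd in their indices, so $\bar A=\max_jA_j$ and $\bar A'=\max_lA_l'$ are also their largest absolute values. Linear terms cancel in the definition of $\tilde J$, so
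$$\tilde J=\max_{j,l}|R_{jl}-R_{00}-A_j-A_l'|.\tag{7}$$

Condition on the second sample and its perturbations. For each $l$, apply Lemma 2 with $c_s=3$ to $R(\cdot,\hat\vartheta+sD_l')$. This function is nonpositive at $\theta$, so $\max_jR_{jl}\ge3R_{0l}$. By (7),
$$R_{00}+\bar A+A_l'+\tilde J\ge3(R_{00}+A_l'-\tilde J).$$
Maximize over $l$. Then exchange the two samples and argue in the same way with $-R$. We obtain
$$2R_{00}+2\bar A'-\bar A\le4\tilde J,\qquad-2R_{00}+2\bar A-\bar A'\le4\tilde J,$$
except with probability at most $2(2M+1)(120/M^2+2\delta_{n/2})=o(1)$. Adding the two inequalities gives $\bar A+\bar A'\le8\tilde J$. Substituting back gives $|R_{00}|\le6\tilde J$.

Let $G_m=g^{\mathsf T}D_m+h^{\mathsf T}D_m'$. On the same event, $|S_m+S_m'-G_m|\le8\tilde J/12\le\tilde J$. So (2) covers $\tau$ whenever
$$|g^{\mathsf T}(\hat\theta-\theta)+h^{\mathsf T}(\hat\vartheta-\vartheta)|\le t_M\max_m|G_m|.$$
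This holds almost surely if $\sigma=0$. Otherwise, under Assumption 1, the linear term divided by $\sigma$ is asymptotically standard normal. The conditional variance of $G_m$ is $\sigma^2\{1+o_p(1)\}$. Both statements are uniform, so the probability tends to $1-\alpha$.

Finally, $|A_j|$ and $|A_l'|$ are at most $\max_{j,l}|R_{jl}|$. Thus $\tilde J\le4\max_{j,l}|R_{jl}|$ by (7), and the length statement follows as in Theorem 3. ∎

### A.6 Proof of Corollary 1

On $\mathcal G$ we have $\hat\Omega_-\subseteq\Omega(\lambda)\subseteq\hat\Omega_+$. Hence $U_-\le U\le U_+$ and $L_+\le L\le L_-$ at the true $\theta$. Coverage needs only two limits in each of three cases:

- If $L>0$, it suffices that $\underline L\le L\le\overline L$.
- If $U<0$, it suffices that $\underline U\le U\le\overline U$.
- If $L\le0\le U$, it suffices that $\underline L\le L$ and $U\le\overline U$.

Apply Theorem 2 to the two relevant limits, conditionally on the pre-treatment data. This proves the coverage bound.

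On $\mathcal G\cap\{2\rho\le\lambda\}$ we also have $\Omega(\lambda-2\rho)\subseteq\hat\Omega_-$ and $\hat\Omega_+\subseteq\Omega(\lambda+2\rho)$. We shrink toward $\beta^{(0)}$, as Koo and Guo do. If $0\le\lambda_1<\lambda_2$ and $\beta\in\Omega(\lambda_2)$, then
$$\beta^{(0)}+(\lambda_1/\lambda_2)(\beta-\beta^{(0)})\in\Omega(\lambda_1),$$
and the objective changes by at most $2\|\mu\|_\infty(1-\lambda_1/\lambda_2)$. So $U_\pm$ and $L_\pm$ are within $4\|\mu\|_\infty\rho/\lambda$ of $U$ and $L$.

All four functions are 2-Lipschitz in $\|\cdot\|_\infty$, and $\|\hat\theta-\theta\|_\infty\le d$. This gives $\hat J\le4d$ and $\hat S\le2d/s$. Each of the four limits is therefore within $d'=4\|\mu\|_\infty\rho/\lambda+Cd$ of $L$ or $U$, as appropriate.

A positive point $x\in\mathcal C$ satisfies $|x-L|\le d'$. Either $\tau^*=L$ or $L\le\tau^*\le0<x$, so $|x-\tau^*|\le d'$. Negative points are handled symmetrically. If $0\in\mathcal C$, then $L\le d'$ and $U\ge-d'$, so $|\tau^*|\le d'$. ∎

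## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Fix $B$. Let $v_B$ be the minimum-norm subgradient of $F$ at
$$\theta+\frac un\sum_{i\notin B}(X_i-\theta).$$
It is a measurable function of the observations outside $B$. Put $y_i=v_B^{\mathsf T}(X_i-\theta)/n$ for all $i$, so that $y$ is a subgradient of $\Psi$ at $u\mathbf 1_{B^c}$. With $\bar y_B$ the average over $B$, define
$$T_B=\inf\Big\{t\ge0:\sum_{i\in B}y_i\le t\Big(\sum_{i\in B}(y_i-\bar y_B)^2\Big)^{1/2}\Big\}.$$
Given the observations outside $B$, the $y_i$ with $i\in B$ are i.i.d. and centered, and satisfy the moment bound of Assumption 1. Fact (F1) gives the tail bound for $T_B$.

Now condition on the data and on $\mathcal B=B$. The vector $Z'$ is then Gaussian restricted to the convex cone $\{z:z_i\le z_j\text{ for }i\in B,\ j\notin B\}$, so it is log-concave. Its conditional mean $\bar z$ equals $-\nu_k$ on $B$ and $k\nu_k/(n-k)$ on $B^c$. Hence $\mathbf 1+s_1\Pi\bar z=u\mathbf 1_{B^c}-b\mathbf 1_B$. The subgradient inequality gives
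$$\Psi(\mathbf 1+s\Pi Z)-\Psi(u\mathbf 1_{B^c})\ge s_1y^{\mathsf T}\Pi(Z'-\bar z)+\Big\{s_2y^{\mathsf T}\Pi Z''-b\sum_{i\in B}y_i\Big\}.$$

The two terms on the right are conditionally independent. By (F2), the first is nonnegative with probability at least $1/e$. In the second, $y^{\mathsf T}\Pi Z''$ is centered normal with variance
$$\sum_{i=1}^n(y_i-\bar y)^2\ge\sum_{i\in B}(y_i-\bar y_B)^2 .$$
By the definition of $T_B$, the second term is nonnegative with probability at least $\bar\Phi(bT_B/s_2)$. Multiplying the two probabilities proves the lemma. ∎

### B.2 Proof of Lemma 2

Take $k=n/2$. Split $n$ standard normal variables into $k$ pairs. The sum of the $k$ smallest is at most the sum of the pairwise minima, so
$$\nu_k\ge-\mathbb E\min(\zeta_1,\zeta_2)=1/\sqrt\pi .$$
Choose $s_1=(1+s/3)/\nu_k$. Since $s\ge12$, we have $s_1^2\le\pi(5s/12)^2\le5s^2/9$, so $s_2\ge2s/3$. In Lemma 1 this gives $b=s/3$, $u=2c_s$ and $b/s_2\le1/2$.

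The point $c_s\mathbf 1$ is the midpoint of $u\mathbf 1_B$ and $u\mathbf 1_{B^c}$. So for every $B$, at least one of $\Psi(u\mathbf 1_{B^c})$ and $\Psi(u\mathbf 1_B)$ is at least $\Psi(c_s\mathbf 1)$. In the first case apply Lemma 1 to $Z$. In the second apply it to $-Z$, noting that the $k$ smallest coordinates of $-Z'$ are indexed by $B^c$. With $V_B=\bar\Phi(T_B/2)$, we obtain
$$\pi^*:=\mathbb P^*\Big\{\max_\pm\Psi(\mathbf 1\pm s\Pi Z)\ge\Psi(c_s\mathbf 1)\Big\}\ge e^{-1}\,\mathbb E^*\min(V_{\mathcal B},V_{\mathcal B^c}).$$
By Jensen's inequality, the probability that this event fails for all $M$ draws is
$$\mathbb E(1-\pi^*)^M\le\mathbb E\,e^{-M\pi^*}\le2\max_B\mathbb E\,e^{-MV_B/e}.$$

Log-concavity of $\bar\Phi$ gives $\bar\Phi(2t)\le2\bar\Phi(t)^2$. For $0<v\le1/2$, therefore,
$$\mathbb P(V_B<v)=\mathbb P(T_B>2z_v)\le2v^2+\delta_k.$$
It follows that $\mathbb P(V_B<v)\le4v^2+\delta_k$ for all $v>0$, and
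$$\mathbb E\,e^{-MV_B/e}=\int_0^\infty\frac Me\,e^{-Mv/e}\,\mathbb P(V_B<v)\,dv\le\frac{8e^2}{M^2}+\delta_k.$$
Since $16e^2<120$, the failure probability is at most $120/M^2+2\delta_{n/2}$. Finally, convexity gives $\Psi(c_s\mathbf 1)\ge c_s\Psi(\mathbf 1)-(c_s-1)\Psi(0)$. ∎

### B.3 Proof of Lemma 3

The claimed lower bound is at most $1/2$. If $\mathbb P\{Q(Z)<1-\eta\}\le1/4$, then $Q(Z)$ and $Q(-Z)$ are both at least $1-\eta$ with probability at least $1/2$, and we are done.

Otherwise, put $\psi(t)=\Phi^{-1}(\mathbb P\{Q(Z)<t\})$. Then $\psi(1-\eta)>-z_{1/4}>-1$ and $\psi(1)\le z_{\pi_0}$. Convexity of $Q$ gives
$$\frac1{1+\eta}\{Q<1-\eta\}+\frac\eta{1+\eta}\{Q<2\}\subseteq\{Q<1\}.$$
By (F3), $(1+\eta)\psi(1)\ge\psi(1-\eta)+\eta\psi(2)$. Hence $\psi(2)\le(2z_{\pi_0}+1)/\eta$, that is,
$$\mathbb P\{Q(Z)\ge2\}\ge\bar\Phi\{(2z_{\pi_0}+1)/\eta\}.$$
On this event $\{Q(Z)+Q(-Z)\}/2\ge1$, because $Q\ge0$. ∎
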